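# Smoothed Marginal Maximum a Posteriori Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that, when treewidth and cardinalities are bounded, slight noise in the unary factors makes the marginal MAP problem exactly solvable in expected polynomial time. With $n$ decision variables, noise densities at most $\rho$, and separators with at most $D$ configurations, set propagation keeps $O((n\rho)^{(D-1)/2})$ factors per node in expectation, whatever the numerical parameters are. This exponent is attained. We give an exact algorithm whose cost per node almost matches the bound, and show that under the Strong Exponential Time Hypothesis no algorithm has a smaller exponent in $\rho$.

## 1. Introduction

In marginal maximum a posteriori (MAP) inference, the variables of a graphical model are split into decision variables and latent variables. The goal is the most probable assignment to the former once the latter have been summed out.

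Bounded treewidth does not make this task easy (Park & Darwiche, 2004). It is NP-hard already on binary polytrees, although it has a fully polynomial-time approximation scheme when treewidth and cardinalities are both bounded (de Campos, 2011). Yet exact solutions are often found quickly by propagating sets of factors over a clique tree and discarding those that are dominated or not extreme (de Campos, 2011; Mauá & de Campos, 2012). De Campos (2011) pointed to the small Pareto sets of random vectors as an explanation, but propagated factors are highly dependent. Mauá & de Campos (2012) left open how the cost of the method depends on the numerical parameters of the model.

Smoothed analysis (Spielman & Teng, 2004) is suited to this question: an adversary chooses the instance, and a little noise is then added. Polynomial smoothed bounds on Pareto sets are known when all objectives but one are linear in independently perturbed coefficients (Röglin & Teng, 2009; Moitra & O'Donnell, 2011; Brunsch & Röglin, 2015). They do not apply here, because the entries of a propagated factor are sums of exponentially many products and share the same noise. One could also run the approximation scheme with an error below the gap given by the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). That finds the optimum with high probability, but the cost grows with the bit length of the parameters, rounding errors accumulate over the tree, and nothing follows about the exact sets.

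In this paper, we determine the smoothed behavior of exact set propagation. Only the unary factors of the $n$ decision variables are perturbed, with densities at most $\rho$. We prove that a separator with $D$ configurations carries $O((n\rho)^{(D-1)/2})$ extreme factors in expectation, uniformly over the magnitudes, zeros and precision of all parameters (Theorem 2). This order is attained whenever $\rho\le n$ (Theorem 6). We also show two ways in which the parameters do matter. Pruning by dominance alone is sensitive to their range (Theorem 3), and on chains their ratios give a bound independent of $n$, and hence linear expected time (Theorem 4).

We then give an exact algorithm that uses $O(m(n\rho)^{(D-1)/2+\eta})$ expected operations on a tree with $m$ nodes, for any $\eta>0$ (Theorem 5). Under the Strong Exponential Time Hypothesis (SETH), an expected running time $O(n^{c_1}\rho^{c_2})$ requires $c_1,c_2\ge (D-1)/2$ (Theorem 7). To our knowledge, these are the first smoothed bounds for marginal MAP.

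## 2. Notation

We write $[n]=\{1,\dots,n\}$. A *factor* on a finite set $Y$ is a vector in $\mathbb R_{\ge0}^Y$. Products of factors are pointwise, and $\langle u,\mu\rangle=\sum_y u(y)\mu(y)$. A factor *dominates* another if it is at least as large in every entry. Logarithms are natural, $\log 0=-\infty$, and $\|\cdot\|$ is the Euclidean norm.

For distributions $\alpha$ and $\beta$, where $\beta$ has support $J$, let $\mathrm{KL}(\beta\|\alpha)=\sum_{y\in J}\beta(y)\log(\beta(y)/\alpha(y))$. By Jensen's inequality, every factor $\nu$ satisfies

$$\sum_{y\in J}\beta(y)\log\frac{\nu(y)}{\beta(y)}\le\log\sum_{y\in J}\nu(y).\tag{1}$$

A point $\mathbf x$ is *$\delta$-optimal* for a function $F$ if $F(\mathbf x)>-\infty$ and $F(\mathbf x)\ge\max F-\delta$.

## 3. Perturbed Graphical Models

Consider a graphical model with factors $\phi_1,\dots,\phi_m$ over discrete variables with at most $s$ values each. The decision variables are $X_1,\dots,X_n$, and the others are latent. Let $Z(\mathbf x)$ be the sum of $\prod_i\phi_i$ over the latent variables when the decisions are fixed to $\mathbf x$. We assume that $Z$ is not identically zero.

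A *$\rho$-perturbation*, for $\rho\ge1$, attaches a number $\theta_{j,a}$ to each value $a$ of each $X_j$. For each $j$, one of these numbers is zero. All the others are independent random variables with densities at most $\rho$. For a full or partial assignment $\mathbf x$, let $\theta(\mathbf x)=\sum_j\theta_{j,x_j}$, summed over the assigned variables. The perturbed MAP problem is to find

$$\mathbf x^*\in\operatorname*{argmax}_{\mathbf x}\;e^{\theta(\mathbf x)}Z(\mathbf x).$$

Our upper bounds hold for all choices of factors and densities. By conditioning, they also hold if the other parameters are random and independent of $\theta$.

**Example 1.** *Suppose each decision variable has a unary factor. Multiplying every parameter by $e^{\sigma G}$, with independent standard Gaussians $G$ and $\sigma\le1$, is covered with $\rho=1/\sigma$. Drawing the parameters independently from $[0,1]$ with densities at most $\rho$ is also covered, since their logarithms then have densities at most $\rho$.*

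## 4. Clique-Tree Computation

We are given a rooted clique tree in which node $i\in[m]$ holds $\phi_i$. Let $Y_i$ be the set of configurations of the separator between $i$ and its parent. At the root, $|Y_i|=1$.

We assume that each node has at most two children. A node with two children, called a *join*, has $\phi_i\equiv1$, and its clique equals all three of its separators. Inserting copies of cliques brings any clique tree to this form with $O(m)$ nodes.

Let $D\ge2$ bound every $|Y_i|$, and let $S\ge\max\{D,s\}$ bound the number of configurations of a clique. For treewidth $w$ we may take $D=S=s^{w+1}$, and for pairwise models on trees $D=s$. Constants in $O(\cdot)$ depend only on $S$ and on the parameters $r$ and $\eta$ below.

Let $\mathcal A_i$ be the set of assignments to the decision variables that occur in the subtree of $i$ but not in the separator above $i$. For $\mathbf x\in\mathcal A_i$, multiply the factors of the subtree, fix these variables to $\mathbf x$, and sum out the latent variables outside the separator. This gives a non-random factor $v_i^{\mathbf x}$ on $Y_i$. The *message* of $\mathbf x$ is $\mu_i^{\mathbf x}=e^{\theta(\mathbf x)}v_i^{\mathbf x}$. At a node with one child $j$, and at a join with children $j,j'$, we have respectively

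$$\mu_i^{(\mathbf x,a)}=e^{\theta(a)}\,T_i^a\mu_j^{\mathbf x},\qquad\qquad \mu_i^{(\mathbf x,\mathbf x')}=\mu_j^{\mathbf x}\,\mu_{j'}^{\mathbf x'}.\tag{2}$$

Here $a$ ranges over the at most $S$ assignments to the decision variables eliminated at $i$, and $T_i^a$ is a nonnegative matrix. A leaf obeys the first equation with $\mu_j^{\mathbf x}$ replaced by the scalar $1$.

We call $\mathbf x\in\mathcal A_i$ *useful* if there is a factor $u$ on $Y_i$, its *witness*, such that

$$\langle u,\mu_i^{\mathbf x}\rangle=1\quad\text{and}\quad\langle u,\mu_i^{\mathbf z}\rangle\le1\ \text{ for all }\mathbf z\in\mathcal A_i.$$

The distribution $\alpha=u\mu_i^{\mathbf x}$ is then a *posterior* of $\mathbf x$. At the root, the useful assignments are exactly the MAP assignments. Usefulness passes down the tree.

**Lemma 1.** *The restriction of a useful assignment to a child is useful. At a join, every posterior of the assignment is a posterior of both restrictions.*

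*Proof.* Let $u$ be a witness at node $i$. In the first case of (2), $e^{\theta(a)}(T_i^a)^\top u$ is a witness of $\mathbf x$. In the second, $u\mu_{j'}^{\mathbf x'}$ is a witness of $\mathbf x$ with the same posterior, and symmetrically for $\mathbf x'$. □

A message is *extreme* if no convex combination of the other messages at its node dominates it. This criterion combines the two safe pruning tests of Mauá & de Campos (2012), allowing combinations of any number of factors. By hyperplane separation, every extreme message is the message of a useful assignment.

The extreme messages at $i$ are the vertices of the polyhedron $\operatorname{conv}\{\mu_i^{\mathbf x}\}-\mathbb R_{\ge0}^{Y_i}$. Since (2) is monotone and linear in each incoming message, the candidates formed from the children's extreme messages generate the same polyhedron. By *set propagation* we mean the exact algorithm that forms these candidates and keeps the extreme ones. Each test is a linear program in fixed dimension, so a node takes time quadratic in its number of candidates (Megiddo, 1984).

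## 5. Counting Factors

We first bound the number of near-optimal assignments of a single objective. We then show that a small family of objectives, fixed in advance, accounts for all useful assignments.

### 5.1. Near-Optimal Assignments

The isolation lemma bounds the probability that two assignments are near-optimal, and Röglin & Teng (2009) extended it to any fixed number of assignments. The following result controls all moments of their number. Its induction is modeled on the usual proof of the Sauer–Shelah lemma.

**Theorem 1.** *Let $f$ be any non-random function from assignments of $X_1,\dots,X_n$ to $\mathbb R\cup\{-\infty\}$, and let $N$ be the number of $\delta$-optimal assignments for $f+\theta$. For every integer $r\ge1$,*

$$\mathbb E[N^r]\le(1+s^{r+2}\rho\delta)^n.$$

*Proof.* Call the right-hand side $b_n$. The case $n=0$ is trivial. For $n\ge1$, write $\mathbf x=(a,\mathbf z)$ with $a$ the value of $X_1$, and let $\theta'$ be the perturbation of the other variables.

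Let $N_a$ count the $\delta$-optimal $\mathbf z$ for $f(a,\mathbf z)+\theta'(\mathbf z)$, and let $V_a$ be the maximum of this function. Let $N'$ count the $\delta$-optimal $\mathbf z$ for $\max_a\{f(a,\mathbf z)+\theta_{1,a}\}+\theta'(\mathbf z)$. By induction, $\mathbb E[N_a^r]\le b_{n-1}$. Conditioning on the numbers $\theta_{1,a}$ gives $\mathbb E[N'^r]\le b_{n-1}$ as well.

Let $E$ be the event that $|V_a+\theta_{1,a}-V_{a'}-\theta_{1,a'}|\le\delta$ for some $a\ne a'$ with $V_a,V_{a'}$ finite. The $V_a$ depend only on $\theta'$, and $\theta_{1,a}-\theta_{1,a'}$ has density at most $\rho$. Hence $\Pr(E\mid\theta')\le s^2\rho\delta$.

Outside $E$, all $\delta$-optimal assignments agree on $X_1$, so $N\le N'$. In every case $N\le\sum_aN_a$, and this sum depends only on $\theta'$. Therefore

$$\mathbb E[N^r]\le\mathbb E[N'^r]+s^2\rho\delta\;\mathbb E\Big[\Big(\sum_aN_a\Big)^r\Big]\le(1+s^{r+2}\rho\delta)\,b_{n-1}.\qquad\square$$

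From now on we fix

$$\delta=\frac1{n\rho},\qquad q=\big\lceil6\sqrt{D/\delta}\,\big\rceil.$$

With this choice, every moment of the number of $3\delta$-optimal assignments is $O(1)$.

### 5.2. Labels

Witnesses range over a region that depends on the numerical parameters, whereas posteriors always lie in the probability simplex. We therefore discretize the posteriors.

Let $\mathcal Q_i$ be the set of nonnegative integer vectors $k$ indexed by $Y_i$ with $q-\sqrt D\le\|k\|\le q$. We call them *labels*. A label defines the distribution $\beta_k(y)=k(y)^2/\|k\|^2$, whose support we denote by $J_k$. The label of a distribution $\alpha$ is given by $k(y)=\lfloor q\sqrt{\alpha(y)}\rfloor$.

**Lemma 2.** *We have $|\mathcal Q_i|=O(\delta^{-(D-1)/2})$. If $k$ is the label of $\alpha$, then $k\in\mathcal Q_i$, $\alpha\ge q^{-2}$ on $J_k$, and $\mathrm{KL}(\beta_k\|\alpha)\le\delta$.*

*Proof.* The unit cubes centered at the labels have disjoint interiors and lie in a shell of radius $q$ and constant thickness. So there are $O(q^{D-1})$ labels.

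We have $0\le\sqrt\alpha-k/q\le1/q$ entrywise and $\|\sqrt\alpha\|=1$. This gives $k\in\mathcal Q_i$ and the bound on $J_k$. It also gives $\|\sqrt{\beta_k}-\sqrt\alpha\|\le2\sqrt D/q$ and, as $\|k\|\ge q/2$, the inequality $\sqrt{\beta_k}\le2\sqrt\alpha$. Using $\log t\le t-1$,

$$\mathrm{KL}(\beta_k\|\alpha)\le\sum_{\alpha(y)>0}\frac{(\beta_k(y)-\alpha(y))^2}{\alpha(y)}\le9\,\|\sqrt{\beta_k}-\sqrt\alpha\|^2\le\frac{36D}{q^2}\le\delta.\qquad\square$$

A useful assignment *has label $k$* if one of its posteriors does. For each label, define the *score*

$$F_k(\mathbf x)=\sum_{y\in J_k}\beta_k(y)\log\mu_i^{\mathbf x}(y)=\sum_{y\in J_k}\beta_k(y)\log v_i^{\mathbf x}(y)+\theta(\mathbf x).$$

A score is a non-random function plus $\theta$, so Theorem 1 applies to it. We link scores to witnesses through (1), the inequality behind variational treatments of marginal MAP (Liu & Ihler, 2011).

**Theorem 2.** *Let $U_i$ be the number of useful assignments at node $i$. For every integer $r\ge1$,*

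$$\mathbb E[U_i^r]=O\big((n\rho)^{r(D-1)/2}\big).$$

*In particular, the expected number of extreme messages is $O((n\rho)^{(D-1)/2})$.*

*Proof.* Let $\mathbf x$ be useful with witness $u$, posterior $\alpha$ and label $k$. Both $u$ and $\mu_i^{\mathbf x}$ are positive on $J_k$. For any $\mathbf z\in\mathcal A_i$, apply (1) to $\nu=u\mu_i^{\mathbf z}$, whose entries sum to at most one. This gives

$$F_k(\mathbf z)\le\sum_{y\in J_k}\beta_k(y)\log\frac{\beta_k(y)}{u(y)}=F_k(\mathbf x)+\mathrm{KL}(\beta_k\|\alpha)\le F_k(\mathbf x)+\delta.\tag{3}$$

Thus $\mathbf x$ is $\delta$-optimal for $F_k$, and $U_i$ is at most the sum over $k\in\mathcal Q_i$ of the numbers of $\delta$-optimal assignments. Each term has $r$-th moment $O(1)$ by Theorem 1. Minkowski's inequality and Lemma 2 finish the proof. □

Applying the theorem with $r=4$ bounds the expected square of the number of candidates at a node, which gives the next result.

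**Corollary 1.** *Set propagation finds a MAP assignment with $O(m(n\rho)^{2(D-1)})$ expected operations.*

The exponent $(D-1)/2$ is familiar from the approximation of convex bodies by polytopes (Dudley, 1974). Here it bounds the size of an exact description.

### 5.3. The Role of the Parameters

The uniformity of Theorem 2 comes from pruning by convexity. To see this, let $W$ be the largest log-ratio between two positive entries of the same message. It does not depend on $\theta$.

**Theorem 3.** *The expected number of non-dominated messages at a node is $O((1+Wn\rho)^{D-1})$.*

*Proof.* Group the assignments with nonzero messages by the support of the message and by the integers $\lfloor\delta^{-1}\log(\mu(y)/\mu(y_0))\rfloor$, where $y$ ranges over the support and $y_0$ is its first element. The groups are not random, and there are $O((1+W/\delta)^{D-1})$ of them. An assignment that is not $\delta$-optimal for $\log\mu(y_0)$ within its group is dominated by the best one in the group. Apply Theorem 1 to each group, with $f=-\infty$ outside it. □

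Some dependence on $W$ is necessary. Attach binary decisions to one binary latent variable so that $v^{\mathbf x}=(e^t,e^{-t})$ with $t=n\sum_j2^jx_j$. If all $|\theta_{j,a}|\le1$, then none of the $2^n$ messages is dominated.

In the other direction, moderate parameters can remove the dependence on $n$. Suppose the tree is a path $1,\dots,m$ with leaf $1$. Suppose also that, for each $a$, the entries of $T_i^a$ are positive and within a factor $\kappa_i$ of each other. Define

$$\tau_i=\frac{\kappa_i-1}{\kappa_i+1},\qquad \ell_t=\log\kappa_t\cdot\sum_{i<t}\ \prod_{i<j<t}\tau_j.$$

The *Hilbert distance* between positive factors $u,u'$ is $\max\log(u/u')-\min\log(u/u')$. The map $(T_i^a)^\top$ multiplies this distance by at most $\tau_i$ (Birkhoff, 1957).

**Theorem 4.** *On such a path, $\mathbb E[U_t^2]=O((1+\rho\ell_t)^{2(D-1)})$ for every node $t$.*

*Proof.* The case $t=1$ is trivial. Otherwise let $\epsilon_i=\epsilon\prod_{i<j<t}\tau_j$, with $\epsilon$ chosen so that $\rho\sum_{i<t}\epsilon_i=1$. By the proof of Lemma 1, a useful assignment at $t$ restricts to one at $t-1$ with a witness whose entries are within a factor $\kappa_t$ of each other. Such witnesses are covered by $O((1+\rho\ell_t)^{D-1})$ non-random sets of Hilbert diameter at most $\epsilon$. Fix one such set $\mathcal U$. It suffices to show that the number of assignments with a witness in $\mathcal U$ has second moment $O(1)$.

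Let $h$ be a positive monotone function, homogeneous of degree one, on the positive factors over $Y_{i-1}$ (with $|Y_0|=1$). Let $N_i(h)$ count the sequences $(a_i,\dots,a_{t-1})$ that, for some $u\in\mathcal U$, maximize

$$e^{\theta(a_i)+\dots+\theta(a_{t-1})}\;h\big((T_{t-1}^{a_{t-1}}\cdots T_i^{a_i})^\top u\big).$$

Let $b_i=\sup_h\mathbb E[N_i(h)^2]$, so that $b_t=1$. We must bound $b_1$.

Fix $i<t$ and $h$, and put $h_a(v)=h((T_i^a)^\top v)$. Let

$$N=N_i(h),\qquad N'=N_{i+1}\big(\max_ae^{\theta(a)}h_a\big),\qquad \bar N=\sum_aN_{i+1}(h_a).$$

Then $N'$ counts the distinct tails $\mathbf z$ of the sequences $(a,\mathbf z)$ counted by $N$, and $N'\le N\le\bar N$. Let $A$ be the number of these sequences that share their tail with another one. Then $N-N'\le A$.

For a fixed tail $\mathbf z$, the arguments of the functions $h_a$ range over a set of Hilbert diameter at most $\epsilon_i$. By monotonicity and homogeneity, $\log(h_a/h_{a'})$ varies by at most $\epsilon_i$ on that set. So $(a,\mathbf z)$ and $(a',\mathbf z)$ can both be counted only if $\theta(a')-\theta(a)$ lies in a non-random interval of length $\epsilon_i$.

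The pairs counted by $\bar N$ are determined by the perturbation at the nodes after $i$. Given that perturbation, the expectation of $A$ is therefore at most $S\rho\epsilon_i\bar N$. Hence

$$\mathbb E[N^2]\le\mathbb E[N'^2]+2\,\mathbb E[\bar NA]\le(1+2S^3\rho\epsilon_i)\,b_{i+1},$$

and $b_1\le\exp(2S^3)$. □

If all $\kappa_i\le\kappa$, then $\ell_t\le\kappa\log\kappa$, so set propagation takes expected time $O(m)$ for constant $\kappa$ and $\rho$. The same holds for a latent grid of bounded height with a decision variable attached to each site, when all unary and pairwise parameters are sampled uniformly from $[0,1]$. With columns as separators, the $\kappa_i$ are independent and the $L^r$ norms of the $\tau_i$ are bounded away from one. The moments of $\log\kappa_t$ are bounded, so Minkowski's inequality bounds all moments of $\ell_t$. This is the structure of the two-plane grids on which Mauá & de Campos (2012) observed good performance.

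## 6. Exact Inference

Set propagation spends most of its time forming all pairs at a join and testing all candidates against each other. Labels remove both costs. By Lemma 1, a useful pair consists of two assignments with a common label, and a label typically has only constantly many assignments.

In this section we count operations on real numbers, including logarithms and exponentials. We use two results for fixed dimension at most $D$ and any fixed $\eta>0$.

- **Width queries** (Arya et al., 2017, Theorem 1.6; 2018, Lemma 5). A set of $N$ points can be preprocessed in time $O(N\log(1/\epsilon)+\epsilon^{-(D-1)/2-\eta})$ for the following queries. Given a direction, one obtains in time $O(\log^2(1/\epsilon))$ two of the points whose spread in that direction is at least $1-\epsilon$ times the spread of the whole set. The better of the two thus maximizes the linear function up to $\epsilon$ times its range on the set.
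- **Convex minimization** (Arya et al., 2018, Lemma 15). A convex function of bounded slope on a cube of side $L$ can be minimized to within $O(\epsilon)$ using $O(\log^D(L/\epsilon))$ evaluations, each accurate to within $\epsilon$.

They yield the following pruning operation, which we call INDEX.

**Lemma 3.** *Let $\mathcal M\subseteq\mathcal A_i$ be a set of $N$ assignments, given with their messages, that contains all useful ones. One can compute lists $\mathcal L_k\subseteq\mathcal M$, $k\in\mathcal Q_i$, such that*

1. *$\mathcal L_k$ contains every useful assignment with label $k$;*
2. *every member of $\mathcal L_k$ is $3\delta$-optimal for $F_k$ over $\mathcal A_i$.*

*If no score has more than $R\ge1$ assignments that are $3\delta$-optimal, the time is*

$$O\big(R^3(N+\delta^{-(D-1)/2-\eta})\operatorname{polylog}(2N/\delta)\big).$$

*The number $R$ need not be known.*

*Proof.* For every factor $u$, the maximum of $\langle u,\mu_i^{\mathbf z}\rangle$ over $\mathcal A_i$ equals its maximum over $\mathcal M$, because a positive maximum is attained by a useful assignment.

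Divide each coordinate of the messages by its maximum. This preserves posteriors and shifts each score by a constant. If a maximum is zero, leave that coordinate alone and give empty lists to the labels whose support contains it.

After this scaling, let $\mathbf x$ be useful with witness $u$ and corresponding label $k$. On $J_k$, both $u$ and $\mu_i^{\mathbf x}$ are at most one, and their product is at least $q^{-2}$ by Lemma 2. So the logarithms of both, restricted to $J_k$, lie in the cube $C_k=[-2\log q,0]^{J_k}$.

*Thresholds.* For $t\in C_k$, define

$$g_k(t)=\log\max_{\mathbf z\in\mathcal M}\sum_{y\in J_k}e^{t(y)}\mu_i^{\mathbf z}(y)+\sum_{y\in J_k}\beta_k(y)\big(\log\beta_k(y)-t(y)\big).$$

This function is convex, with slope at most one in each coordinate. The inner sums are nonnegative, so their range is at most their maximum. One width query on the messages therefore evaluates $g_k$ to within $O(\epsilon)$. Taking $\epsilon$ to be a small constant multiple of $\delta$, we compute in polylogarithmic time per label a number $B_k$ with

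$$\min_{C_k}g_k\le B_k\le\min_{C_k}g_k+\delta.$$

By (1), $F_k(\mathbf z)\le g_k(t)$ for all $\mathbf z\in\mathcal A_i$ and all $t$. Thus $B_k\ge\max F_k$. For $\mathbf x$ as above, the choice $t=\log u$ and the computation in (3) give $\min g_k\le F_k(\mathbf x)+\delta$. Hence $F_k(\mathbf x)\ge B_k-2\delta$.

*Lists.* Treat each of the at most $2^D$ supports $J$ separately. Represent $\mathbf z\in\mathcal M$ by the point $(\log\mu_i^{\mathbf z}(y))_{y\in J}$, and keep only the points in $[-2\log q,0]^J$. No useful assignment with a label of support $J$ is lost. The scores are linear functions of these points, with range at most $2\log q$. Width queries with $\epsilon=\delta/(2\log q)$ therefore maximize them to within $\delta$.

Number the points by distinct integers in $[N]$, and perform rounds $h=1,2,4,\dots$ as follows. Take the first $h\lceil\log_2N\rceil+1$ primes, and build a query structure for each nonempty residue class modulo each of them. For each label $k$ of support $J$, query every class. Let $\mathcal L_k$ consist of the returned assignments with score at least $B_k-3\delta$. Stop if all these lists have size at most $h$.

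Property 2 holds because $B_k\ge\max F_k$. Consequently the procedure stops with $h\le2R$.

For property 1 we use a standard argument from group testing. Suppose that a useful $\mathbf x$ with label $k$ is missing from the final $\mathcal L_k$. The differences between its number and those of the members of $\mathcal L_k$ have a product of absolute value at most $N^h$. So one of the primes divides none of these differences, and some class contains $\mathbf x$ but no member of $\mathcal L_k$. The query on that class returned an assignment with score at least $F_k(\mathbf x)-\delta\ge B_k-3\delta$. That assignment was put in $\mathcal L_k$, a contradiction.

Round $h$ has $O((h\log 2N)^3)$ classes, which gives the time bound. □

Algorithm 1 applies this operation at every node. Assignments are stored as pointers to their restrictions, and messages are computed by (2).

---

**Algorithm 1** LABELED-SET-ELIMINATION

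**Require:** A clique tree for a perturbed model, and $\rho\ge1$
**Ensure:** A MAP assignment

1. **for all** nodes $i$, from the leaves to the root, **do**
2. &emsp;**if** $i$ is a leaf **then** let $\mathcal M_i=\mathcal A_i$
3. &emsp;**if** $i$ has one child $j$ **then** let $\mathcal M_i=\{(\mathbf x,a)\in\mathcal A_i:\mathbf x\in\bigcup_k\mathcal L_{j,k}\}$
4. &emsp;**if** $i$ has children $j,j'$ **then** let $\mathcal M_i=\bigcup_k(\mathcal L_{j,k}\times\mathcal L_{j',k})$
5. &emsp;compute $(\mathcal L_{i,k})_{k\in\mathcal Q_i}=\text{INDEX}(\mathcal M_i)$
6. **end for**
7. **return** the assignment with the largest message in the root's set $\mathcal M_i$

---

**Theorem 5.** *Algorithm 1 returns a MAP assignment for every value of $\theta$. Under a $\rho$-perturbation, for any fixed $\eta>0$, it can be implemented with*

$$O\big(m\,(n\rho)^{(D-1)/2+\eta}\big)$$

*expected operations.*

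*Proof.* By induction, Lemma 1 and property 1 of Lemma 3 show that $\mathcal M_i$ contains all useful assignments. At the root this gives correctness.

Fix a node $i$. Let $R\ge1$ be the largest number of $3\delta$-optimal assignments of any score at $i$ or its children. By property 2, $|\mathcal M_i|=O(R^2\delta^{-(D-1)/2})$. Absorbing logarithmic factors, the work at $i$ is $O(R^6\delta^{-(D-1)/2-2\eta})$.

Bound $R^r$ by the sum of the $r$-th powers of the counts. Theorem 1 then gives $\mathbb E[R^r]=O(\delta^{-(D-1)/2})$ for every $r$. For $r\ge\max\{6,3D/\eta\}$ we obtain $\mathbb E[R^6]\le\mathbb E[R^r]^{6/r}=O(\delta^{-\eta})$. Sum over the nodes and replace $\eta$ by $\eta/3$. □

## 7. Lower Bounds

Both lower bounds use one family of chains. It is a multidimensional version of the construction of de Campos (2011), which encodes the partition problem in the function $t(1-t)$.

Let $d=D-1$ and $\lambda=1/(2D)$. Given vectors $\mathbf a_1,\dots,\mathbf a_n\in\mathbb Z_{\ge0}^d$ and a scale $\Lambda\ge1$, take binary decisions $X_1,\dots,X_n$ and latent variables $H_0,\dots,H_n$ with values $0,\dots,d$. The factors are as follows.

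- The factor on $H_0$ is the distribution with mass $e^\lambda/D$ on each $j\in[d]$. The remaining mass, which is positive, is on $0$.
- If $X_i=0$, the factor on $(H_{i-1},X_i,H_i)$ is the identity matrix.
- If $X_i=1$, it is $\exp(-\sum_ja_{ij}/\Lambda)$ times a stochastic matrix. This matrix fixes state $0$. It keeps state $j\in[d]$ with probability $e^{-a_{ij}/\Lambda}$ and otherwise resets it to $0$.

The clique tree is a path whose separators have $D$ configurations. We set $\theta_{i,0}=0$ and $\theta_{i,1}=-\gamma_i$, where the *costs* $\gamma_i$ are uniform on $[0,1/\rho]$.

For $\zeta\in(-\infty,\lambda]^d$, let $u_\zeta$ be the factor on $H_n$ with $u_\zeta(0)=1$ and $u_\zeta(j)=1-e^{\zeta_j-\lambda}$. Put $\mathbf t=\sum_ix_i\mathbf a_i$. The stochastic matrices leave mass $e^{\lambda-t_j/\Lambda}/D$ on state $j$. So the message $\mu^{\mathbf x}$ on $H_n$ satisfies

$$\log\langle u_\zeta,\mu^{\mathbf x}\rangle+\sum_j\zeta_j+\log D=\theta(\mathbf x)+\psi(\zeta-\mathbf t/\Lambda),\tag{4}$$

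where $\psi(\xi)=\sum_j\xi_j+\log\big(D-\sum_je^{\xi_j}\big)$. The function $\psi$ is strictly concave on its domain, which contains $(-\infty,\lambda]^d$.

The following result shows that the order in Theorem 2 is exact.

**Theorem 6.** *For every $D\ge2$ and $1\le\rho\le n$, there is a $\rho$-perturbed chain with $\Omega((n\rho)^{(D-1)/2})$ extreme messages on $H_n$ in expectation.*

*Proof.* Take $K=\lfloor n/d\rfloor$ copies of each unit vector, and let any remaining $\mathbf a_i$ be zero. Let $M=\lfloor\sqrt{K\rho}/(8D^2)\rfloor$. If $M=0$, then $n\rho=O(1)$ and there is nothing to prove. Otherwise $\rho\le n\le2dK$ gives $M\le K$. Put $\Lambda=4DM$.

The $M$-th smallest cost among the copies of a unit vector has mean $M/(\rho(K+1))$. By Markov's inequality, with probability at least $1/2$ it is at most $2dM/(\rho K)\le\lambda/(2\Lambda)$ for all $d$ unit vectors. Assume this event.

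For $\mathbf k\in[M]^d$, let $\mathbf x^{\mathbf k}$ select the $k_j$ cheapest copies of the $j$-th unit vector for each $j$, and nothing else. Let $\bar\gamma_j$ be the largest of these $k_j$ costs. Every assignment $\mathbf x$ satisfies

$$\theta(\mathbf x)\le\theta(\mathbf x^{\mathbf k})-\sum_j\bar\gamma_j(t_j-k_j).$$

Define $\xi$ by $e^{\xi_j}=D(1+\Lambda\bar\gamma_j)/(D+\Lambda\sum_l\bar\gamma_l)$. Direct substitution gives $\partial_j\psi(\xi)=-\Lambda\bar\gamma_j$. Also $\xi_j\le\Lambda\bar\gamma_j\le\lambda/2$, so $\zeta=\xi+\mathbf k/\Lambda$ has entries at most $\lambda$. By concavity,

$$\psi(\zeta-\mathbf t/\Lambda)\le\psi(\xi)+\sum_j\bar\gamma_j(t_j-k_j),$$

strictly unless $\mathbf t=\mathbf k$. Adding the two inequalities shows that $\mathbf x^{\mathbf k}$ maximizes (4). It is the only maximizer, since the costs are almost surely positive and distinct. Thus the $M^d$ assignments $\mathbf x^{\mathbf k}$ have distinct extreme messages. □

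We now turn to arbitrary algorithms. SETH states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\epsilon)N})$-time algorithm. We assume it for bounded-error randomized algorithms. By the reduction of Abboud et al. (2019), Subset Sum with $p$ items and target $V$ then has no algorithm with running time $V^{1-\epsilon}2^{o(p)}$, for any $\epsilon>0$.

In the next theorem, time is measured in the ordinary discrete model. The algorithm receives rational factors and reads the bits of $\theta$ on demand.

**Theorem 7.** *Let $D\ge2$, $c_1\ge1$ and $c_2\ge0$. Suppose an algorithm finds MAP assignments in expected time $O(n^{c_1}\rho^{c_2})$ on all $\rho$-perturbed chains with $D$ latent states, binary decisions and parameters of $O(\log n\rho)$ bits. Under SETH, $c_1\ge(D-1)/2$ and $c_2\ge(D-1)/2$.*

*Proof.* Take a Subset Sum instance with $p$ items and target $V$. We first make it insensitive to the repetition of items. Split the items into $g=\lceil\sqrt p\rceil$ groups of size at most $g$. Put $B_1=gV+1$ and $B_2=g2^gB_1$. For each group $l\in[g]$ and each of its subset sums $\omega\le V$, including zero, create the number $B_2+2^{l-1}B_1+\omega$. The new target is

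$$V'=gB_2+(2^g-1)B_1+V.$$

Suppose a multiset of the new numbers sums to $V'$. It has at most $g$ members, so no carries occur between the three parts of the numbers. Hence it has exactly $g$ members, their terms $\omega$ sum to $V$, and their powers of two sum to $2^g-1$. The last condition forces the $g$ powers to be distinct, so each group is used once. The multiset thus gives a solution of the original instance. Conversely, every solution gives $g$ distinct new numbers with sum $V'$.

Let $M$ be the least integer with $M^d>V'$, and write each new number as a vector of $d$ digits in base $M$. There are at most $(g+1)^d$ integer vectors $\mathbf b\in[0,gM]^d$ with $\sum_jb_jM^{j-1}=V'$, and they can be listed digit by digit. If the instance is solvable, one of them is a sum of $g$ distinct digit vectors. If one of them is the sum of any multiset of digit vectors, the instance is solvable.

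Put $\Lambda=2DgM$ and $\Gamma=1/(3\Lambda^2)$. Choose powers of two $K$ and $\rho$ with $20g/\Gamma\le K\rho\le40g/\Gamma$. For each $\mathbf b$, build the chain with $K$ copies of every digit vector, and add the factor $u_\zeta$ with $\zeta=\mathbf b/\Lambda$. Its MAP assignments are the maximizers of (4).

We have $\psi(0)=0$ and $\psi(\xi)\le-\sum_j(e^{\xi_j}-1-\xi_j)$. Each term of this sum is nonnegative, and is at least $\Gamma$ when $|\xi_j|\ge1/\Lambda$. Since $\theta\le0$, every assignment with $\mathbf t\ne\mathbf b$ has value at most $-\Gamma$ in (4).

If $\mathbf b$ is a sum of $g$ distinct digit vectors, select the cheapest copy of each. The total cost has mean at most $g/(K\rho)\le\Gamma/20$. So with probability at least $9/10$, this assignment has value at least $-\Gamma/2$.

Round the nonzero parameters to $O(\log n\rho)$ bits so that each logarithm changes by at most $\Gamma/(8(n+2))$. This changes (4) by at most $\Gamma/8$. On the event just described, every MAP assignment of the rounded chain therefore has $\mathbf t=\mathbf b$.

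Run the algorithm on each chain for ten times its expected time bound, generating the bits of $\theta$ by coin flips. Accept if some output has $\mathbf t=\mathbf b$. This never accepts an unsolvable instance, and it accepts a solvable one with probability at least $4/5$.

Finally, $K\rho\le V^{2/d}2^{O(g)}$ and $n\le Kg2^g$. If $c_2<d/2$, take $K=1$. If $c_1<d/2$, take $\rho=1$. In either case the total time is $V^{1-\epsilon}2^{O(\sqrt p)}$ for some $\epsilon>0$, contradicting SETH. □

The same chains give a bound in terms of treewidth $w\ge2$. For $D=s^{w-1}$, encode each $H_i$ by $w-1$ variables with $s$ values. Let an auxiliary binary variable record whether a reset occurs, and update the $w-1$ variables one at a time. The resulting model has treewidth at most $w$. The best exponent of $\rho$ at treewidth $w$ thus lies between $(s^{w-1}-1)/2$ and $(s^{w+1}-1)/2$.

## 8. Conclusion

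For bounded treewidth and cardinalities, exact marginal MAP inference takes expected polynomial time under inverse-polynomial noise in the unary factors. When factors are pruned by dominance and convexity together, the expected set size is $O((n\rho)^{(D-1)/2})$ for all values of the parameters, and this exponent is exact. Dominance alone is sensitive to the range of the parameters. On chains with bounded ratios and constant noise, the expected time is linear.

The bounds on running time agree in the exponent of $\rho$ up to an arbitrarily small constant, with the upper bound counted in real operations. They differ by a factor $m$ in their dependence on the size of the model, and closing this gap remains open. Our lower bounds in $n$ use uniform noise on the decision variables only. We do not know whether constant noise on all parameters permits a running time whose exponent in $n$ is independent of the treewidth.
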